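# A short proof of mean-square convergence for the Online Kernel Graph Detector

Claude

*Autonomous unpublished manuscript*

## Abstract

The Online Kernel Graph Detector (OKGD) of de la Concha, Kalogeratos and Vayatis monitors data streams on a graph by updating likelihood-ratio estimates one node at a time. Its main theorem concerns the case of no change, and asserts a one-step mean-square inequality and a $1/t$ rate. We prove the inequality, with better constants and no upper limit on the learning rate, by completing one square and bounding one norm. No result from optimization theory is used. The $1/t$ assertion is false as printed. We give a counterexample and prove the correct rate, which includes the printed bound when the learning rate is large enough. The same argument covers the overlapping windows that the detector uses in practice.

## 1 Introduction

A change-point detector should stay silent while nothing changes. For OKGD (de la Concha, Kalogeratos and Vayatis 2021; hereafter CKV), this means that its parameter vector should tend to zero under the null hypothesis. The obstacle to proving this is that the nodes are updated in turn on the same sample. The gradient at a node is evaluated at a point that already depends on that sample, so it is biased. We show that this bias does not need to be estimated.

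***Related work.*** CKV derive their convergence theorem (their Theorem 2) from the block stochastic gradient theory of Xu and Yin (2015). They check the assumptions of that theory, mainly through a long estimate of the conditional bias of each partial gradient. The theory in turn combines blockwise descent inequalities for the objective, convexity, and moment bounds for the block increments. We know of no other proof. The later detector of de la Concha, Kalogeratos and Vayatis (2023) uses a different cost and a different iteration.

Our ingredients have precedents. Describing a cyclic sweep by a triangular part of the Hessian is the classical Gauss–Seidel splitting; see Sun and Ye (2016). The closest idea is that of Song and Diakonikolas (2021), who treat a whole cycle of an extrapolated coordinate method as one implicit gradient step. Absorbing noise into the squared increment is standard, and Xu and Yin do it too. The scalar recursion we meet goes back to Chung (1954), and the slowdown caused by rates $c/t$ with small $c$ is well known (Nemirovski et al. 2009). For overlapping windows we use the usual comparison with a delayed iterate, as in Bhandari, Russo and Singal (2018).

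***Main contributions.*** We apply the strong convexity of the *sampled* cost at the *end* of a sweep. This gives a deterministic inequality in which the only first-order noise term involves the iterate at the *start* of the sweep, so no bias appears. From it we obtain:

i) the one-step inequality of CKV, strengthened, under the independence between iterations that their proof invokes;

ii) the correct rate for every learning rate $c/t$, and with it their corollary on the detection score;

iii) convergence with overlapping windows and without projection.

Two examples show that the independence in i) and the correction in ii) are both necessary.

## 2 Notation and definitions

The graph has nodes $v=1,\dots,N$, symmetric weights $W_{uv}\ge0$ with $W_{vv}=0$, and degrees $d_v=\sum_uW_{uv}$. Its Laplacian $\mathcal L=\operatorname{diag}(d_v)-W$ satisfies $x^\top\mathcal Lx=\frac12\sum_{u,v}W_{uv}(x_u-x_v)^2$. Hence
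$$0\preceq\mathcal L\preceq2\operatorname{diag}(d_v).\tag{1}$$

An observation $y$ has one component per node. Its law is $p$ before the change and $p'$ after it, and the *null hypothesis* is $p=p'$. In that case the vector $r(y)$ of node likelihood-ratios equals $\mathbf 1_N$.

Each node has a kernel and a fixed dictionary of $L_v$ points. The vector $k_v(y)\in\mathbb R^{L_v}$ lists the kernel values between the $v$-th component of $y$ and those points. We write $k(y)$ for the concatenation of the $k_v(y)$, and $K_G(y)$ for the block-diagonal matrix whose blocks are the columns $k_v(y)$. Subscripts $v$ and $vu$ select blocks. Norms are Euclidean for vectors and spectral for matrices.

## 3 Problem formulation

### 3.1 Cost function

Iteration $t\ge1$ uses two windows, $Y_t^{\rm pre}$ and $Y_t^{\rm post}$, of sizes $n^{\rm pre}$ and $n^{\rm post}$. Let $h_t^{\rm pre}$ and $h_t^{\rm post}$ be the averages of $k(y)$ over them. Given $\lambda\ge0$ and $\gamma>0$, the OKGD cost is $F_t(\theta)=\frac12\theta^\top A_t\theta+\theta^\top b_t$, where
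$$A_t=\gamma I+\frac1{n^{\rm pre}}\sum_{y\in Y_t^{\rm pre}}K_G(y)(I+\lambda\mathcal L)K_G(y)^\top,\qquad b_t=h_t^{\rm pre}-h_t^{\rm post}.\tag{2}$$
By (1), $A_t\succeq\gamma I$ for every sample. We put $\bar A=\mathbb E[A_t]$ and $\Xi_t=A_t-\bar A$.

### 3.2 Online estimation

Starting from a deterministic $\theta_1$, iteration $t$ performs the *sweep*
$$\theta_{v,t+1}=\theta_{v,t}-\alpha_t\nabla_vF_t\big((\theta_{t+1})_{<v},(\theta_t)_{\ge v}\big),\qquad v=1,\dots,N.\tag{3}$$
The rate $\alpha_t>0$ is deterministic and common to all nodes, as in the conclusions of CKV's theorem. The detection score is
$$\hat g_t=\frac1{n^{\rm pre}}\sum_{y\in Y_t^{\rm pre}}K_G(y)^\top\theta_{t+1}.$$

We distinguish two sampling schemes.

* **Fresh windows.** The windows of iteration $t$ are independent of all earlier windows. This is the property on which the proof in CKV relies.
* **Sliding windows.** Let $q\ge n^{\rm pre}$ and $m_t=q+t-1$. The window $Y_t^{\rm pre}$ is a newly drawn uniform subset of $y_1,\dots,y_{m_t}$, and $Y_t^{\rm post}$ holds the next $n^{\rm post}$ observations. This is the scheme of their Algorithm 1, run without stopping.

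Throughout, $\rho$ is a deterministic bound such that $\|\theta_t\|\le\rho$ for all $t$. CKV enforce it by projecting on the ball of radius $\rho$. Our results hold for (3) as written. They also hold if the whole vector is projected after each sweep, or if each block is projected on its section of the ball when it is updated.

## 4 Theoretical analysis

We use the two assumptions of CKV.

**Assumption 1.** The kernel of node $v$ is bounded by $M_v<\infty$.

**Assumption 2.** Observations made at different times are independent.

Assumption 1 gives $\|k(y)\|\le\kappa:=(\sum_vL_vM_v^2)^{1/2}$, so $A_t$ and $b_t$ are bounded by deterministic constants.

The constants of CKV are as follows, where $\bar H_v=\mathbb E[k_v(y)k_v(y)^\top]$:
$$L=\max_v\Big\{(1+\lambda d_v)\|\bar H_v\|+\gamma+\lambda M_v\sum_uW_{uv}M_u\Big\},$$
$$\sigma_t^2=\max_v\,\mathbb E\Big[4\rho^2\|\Xi_{vv,t}\|^2+4\rho^2\Big(\sum_{u\ne v}\|\Xi_{vu,t}\|\Big)^2+2\|b_{v,t}\|^2\Big],\qquad\sigma=\sup_t\sigma_t,$$
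$$D=\frac{N\sigma^2}{1-Lc}+\sqrt N\rho\Big(A_{\rm bias}+L\sqrt{N(4L^2\rho^2+4\sigma_t^2)}\Big),\qquad 0<c<1/L.$$
Here $\sigma_t^2$ is the bound on the squared gradient error defined in their appendix, where the square on $\sigma_t$ is omitted. The number $A_{\rm bias}\ge0$ is their bias constant $A$, which is zero for a graph without edges.

Write $e_t=\mathbb E\|\theta_t\|^2$. Theorem 2 of CKV makes two claims under the null hypothesis:
$$\big(1+\tfrac12\gamma\alpha_t\big)e_{t+1}\le e_t+2D\alpha_t^2\qquad\text{if }\alpha_t<1/L,\tag{4}$$
$$e_{t+1}\le\frac1t\max\Big\{\frac{4Dc(1+\frac12c\gamma)}\gamma,\ e_1\Big\}\qquad\text{if }\alpha_t=c/t<1/L.\tag{5}$$
We work with the simpler constant
$$D_0=N(\sigma^2+2L^2\rho^2).$$
Dropping $A_{\rm bias}$, $\sigma_t^2$ and the denominator from $D$ shows that $D_0\le D$.

The first statement, which identifies the limit, is Theorem 1 of CKV. We include it for completeness. All proofs are in the Appendix.

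**Theorem 1.** *The function $\mathbb E[F_t]$ has a unique minimizer $\theta^*$. Under the null hypothesis, $\theta^*=0$.*

**Theorem 2.** *Suppose that the null hypothesis and Assumptions 1 and 2 hold, and that the windows are fresh. For any rates $\alpha_t>0$,*
$$(1+2\gamma\alpha_t)\,e_{t+1}\le e_t+2D_0\alpha_t^2.\tag{6}$$
*If $\alpha_t=c/t$ with any $c>0$, and $\nu=2\gamma c$, then*
$$e_{t+1}\le\frac{(1+\nu)^\nu}{t^\nu}\Big(e_1+2D_0c^2\sum_{j=1}^tj^{\nu-2}\Big).\tag{7}$$
*If moreover $\gamma c>1/2$, then*
$$e_t\le\frac1t\max\Big\{\frac{4D_0c^2}{2\gamma c-1},\ e_1\Big\}.\tag{8}$$

Inequality (6) implies (4). Inequality (8) implies (5) when $\gamma c\ge4/5$, because then $\frac1{2\gamma c-1}\le\frac1{\gamma c}+\frac12$. When $\gamma c=1/2$, (7) gives $O(t^{-1}\log t)$. When $\gamma c<1/2$ it gives $O(t^{-2\gamma c})$, and Section 5 shows that this exponent is the best possible. Since we do not require $c<1/L$, the rate $1/t$ can always be reached by taking $c>1/(2\gamma)$.

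The next result goes beyond the setting of CKV's proof.

**Theorem 3.** *Suppose that the null hypothesis and Assumptions 1 and 2 hold, and let $\alpha_t=c/t$.*

*(a) Under either scheme, a finite bound $\rho$ exists without any projection.*

*(b) With sliding windows, $e_t=O(1/t)$ if $\gamma c>1/2$. Otherwise $e_t=O(t^{-\nu})$ for every $\nu<2\gamma c$.*

In particular, the conclusion that CKV draw for the detector is correct, even though (5) is not.

**Corollary 1.** *Under the hypotheses of Theorem 3, for either scheme and every $c>0$, we have $\mathbb E\|\hat g_t\|^2\to0$. Thus $\hat g_t$ is asymptotically unbiased for $r(y)-\mathbf 1_N=0$.*

## 5 Counterexamples

Both examples have one node, standard normal observations, a Gaussian kernel, the dictionary $\{0\}$, $\theta_1=0$ and $\alpha_t=c/t$. Thus $k(y)=e^{-y^2}$, whose variance we denote by $s^2>0$. The computations are in the Appendix.

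***Small learning rates.*** Take fresh, mutually independent windows of size one, with $\gamma\ge1$ and $(\gamma+1)c\le1$. Then $\gamma<L<\gamma+1$, the iterates obey the bound $\rho=1/\gamma$ without projection, and
$$e_{t+1}\ge\frac{2s^2c^2}{t^{2Lc}}\sum_{j=1}^tj^{2Lc-2}.\tag{9}$$
For $\gamma=1$ and $c=1/4$ we have $2Lc<1$, so $te_{t+1}\to\infty$ and **(5) is false**. Letting $\gamma\to\infty$ with $\gamma c<1/2$ fixed gives $Lc\to\gamma c$, so the exponent $2\gamma c$ cannot be improved.

The constant in (8) must also diverge at the threshold. When $Lc>1/2$, (9) gives $\liminf te_{t+1}\ge2s^2c^2/(2Lc-1)$. As $\gamma\to\infty$ and $\gamma c\downarrow1/2$, the constant $D$ stays bounded, because $L\rho\le2$ and $\sigma^2\le6$. So (5) also fails for some $\gamma c>1/2$.

The error is inherited. Lemma 3 in the March 2015 arXiv version of Xu and Yin asserts that $u_{t+1}\le(1-a/t)u_t+b/t^2$ forces $u_t=O(1/t)$ even when $a\le1$, which is not so.

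***Overlapping windows.*** Take sliding windows with $q=n^{\rm pre}=n^{\rm post}=100$, and project on $[-\rho,\rho]$. If $\rho$ and then $c$ are chosen small enough, (4) fails at $t=3$. Assumption 2 alone therefore does not give (4) with the constant $D$, and Theorem 2 needs its hypothesis of fresh windows.

## 6 Conclusions and further work

The convergence of OKGD under the null hypothesis rests on one deterministic inequality for a Gauss–Seidel sweep. It yields a stronger one-step bound than the original analysis, and shows that $c>1/(2\gamma)$ guarantees the rate $1/t$. We have not located the exact value of $\gamma c$ in $(1/2,4/5]$ from which the numerical constant in (5) is always valid. Growing dictionaries also remain to be treated.

## Appendix

### A.1 Proof of Theorem 1

Since $\bar A\succeq\gamma I$, the unique minimizer is $-\bar A^{-1}\mathbb E[b_t]$. Under the null hypothesis every element of both windows has law $p$, so $\mathbb E[b_t]=0$. ∎

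### A.2 Proof of Theorem 2

***One sweep.*** Fix $t$ and drop it from the notation. Put $\theta=\theta_t$, $x=\theta_{t+1}$ and $\delta=x-\theta$. Let $T$ be the block lower-triangular part of $A$, diagonal blocks included. Since $A$ is symmetric, (3) reads
$$\delta=-\alpha(Ax+b-T^\top\delta).$$
Therefore
$$\begin{aligned}\|x\|^2-\|\theta\|^2&=2\langle x,\delta\rangle-\|\delta\|^2\\&=-2\alpha\langle x,Ax\rangle-2\alpha\langle\theta,b\rangle+2\alpha\langle Tx-b,\delta\rangle-\|\delta\|^2.\end{aligned}$$
Using $A\succeq\gamma I$ and completing the square in $\delta$, we get
$$(1+2\gamma\alpha)\|x\|^2\le\|\theta\|^2-2\alpha\langle\theta,b\rangle+\alpha^2\|Tx-b\|^2.\tag{10}$$

***The last term.*** By (2), $\bar A_{vv}=(1+\lambda d_v)\bar H_v+\gamma I\preceq LI$. By (1), $\bar A\preceq2\operatorname{diag}(\bar A_{vv})\preceq2LI$. Hence the $v$-th block row of $\bar A$ has squared norm
$$\|(\bar A^2)_{vv}\|\le2L\|\bar A_{vv}\|\le2L^2.$$
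Now $(Tx)_v$ is the $v$-th block row of $\bar A+\Xi$ applied to $(x_{\le v},0)$, a vector of norm at most $\rho$. So
$$\|(Tx)_v\|+\|b_v\|\le\sqrt2L\rho+\Big[\rho\|\Xi_{vv}\|+\rho\sum_{u\ne v}\|\Xi_{vu}\|+\|b_v\|\Big].$$
The bracket has second moment at most $\sigma^2$, since $(a_1+a_2+a_3)^2\le4a_1^2+4a_2^2+2a_3^2$. It follows that
$$\mathbb E\|Tx-b\|^2\le\sum_v\mathbb E\big(\|(Tx)_v\|+\|b_v\|\big)^2\le N(4L^2\rho^2+2\sigma^2)=2D_0.\tag{11}$$
Taking expectations in (10) gives, for either sampling scheme,
$$(1+2\gamma\alpha_t)e_{t+1}\le e_t-2\alpha_t\,\mathbb E\langle\theta_t,b_t\rangle+2D_0\alpha_t^2.\tag{12}$$
With fresh windows, $b_t$ is centered and independent of $\theta_t$. The middle term vanishes, which proves (6).

***The rates.*** For $\alpha_t=c/t$ and $B=2D_0c^2$, (6) becomes
$$(1+\nu/t)\,e_{t+1}\le e_t+B/t^2.\tag{13}$$
The weights $w_t=(t+\nu)^\nu$ satisfy $w_{t+1}/w_t\le\exp\frac\nu{t+\nu}\le1+\frac\nu t$. Thus $w_{t+1}e_{t+1}\le w_te_t+Bw_t/t^2$. Summing, and using $j^\nu\le w_j\le(1+\nu)^\nu j^\nu$, gives (7).

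If $\nu>1$, let $K=\max\{e_1,2B/(\nu-1)\}$. Whenever $e_t\le K/t$, (13) gives
$$(t+\nu)e_{t+1}\le K+\frac{2B}{t+1}\le K\,\frac{t+\nu}{t+1}.$$
So (8) follows by induction. ∎

***Projected variants.*** Suppose each block is projected on a closed convex set containing $0$. The projection inequality, tested at $0$ and summed over blocks, gives $\langle x,\delta\rangle\le-\alpha\langle x,Ax+b-T^\top\delta\rangle$. This is all that (10) needs.

Suppose instead that the output $x$ of the sweep is replaced by $z=\eta x$, with $0<\eta\le1$ and $\|z\|\le\rho$. The right side of (10) equals $\|\theta-\alpha b\|^2+\alpha^2(\|Tx\|^2-2\langle Tx,b\rangle)$. Multiplying by $\eta^2$ gives
$$\begin{aligned}(1+2\gamma\alpha)\|z\|^2&\le\|\theta-\alpha b\|^2+\alpha^2\big(\|Tz\|^2+2|\langle Tz,b\rangle|\big)\\&\le\|\theta\|^2-2\alpha\langle\theta,b\rangle+\alpha^2\sum_v\big(\|(Tz)_v\|+\|b_v\|\big)^2.\end{aligned}$$
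The bound (11) applies to $z$. So (12) holds in both variants.

### A.3 Proof of Theorem 3

(a) Let $\Lambda$ be a deterministic bound on $\|T\|$ over all iterations, and recall that $\|b_t\|\le2\kappa$. Once $\alpha_t\le\min\{1,\gamma/(2\Lambda^2)\}$, (10) gives
$$(1+\gamma\alpha_t)\|\theta_{t+1}\|^2\le\|\theta_t\|^2+\alpha_t(4\kappa\|\theta_t\|+8\kappa^2).$$
From then on, every ball of radius $\rho$ with $\gamma\rho^2\ge4\kappa\rho+8\kappa^2$ is invariant. The finitely many iterates up to that time are deterministically bounded, so a large enough $\rho$ bounds them all.

(b) We estimate the middle term of (12). All implied constants are deterministic. Since $\theta_t$, $A_t$ and $b_t$ are bounded, induction over the blocks in (3) gives $\|\theta_{t+1}-\theta_t\|=O(1/t)$. Projections are nonexpansive and preserve this bound. Let $\bar h=\mathbb E[k(y)]$ and $n=n^{\rm post}$.

For $t>n$, the window $Y_t^{\rm post}$ is independent of $\theta_{t-n}$. Hence
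$$\mathbb E\langle\theta_t,h_t^{\rm post}-\bar h\rangle=\mathbb E\langle\theta_t-\theta_{t-n},h_t^{\rm post}-\bar h\rangle=O(1/t).$$
Given the data and the earlier draws, the mean of $h_t^{\rm pre}$ is $m_t^{-1}\sum_{j\le m_t}k(y_j)$. Its mean squared distance to $\bar h$ is at most $\kappa^2/t$. So for $0<\varepsilon<\gamma$,
$$|\mathbb E\langle\theta_t,h_t^{\rm pre}-\bar h\rangle|\le\kappa\sqrt{e_t/t}\le\varepsilon e_t+\frac{\kappa^2}{4\varepsilon t}.$$
Thus (12) yields
$$(1+2\gamma c/t)e_{t+1}\le(1+2\varepsilon c/t)e_t+O(t^{-2}).$$
Divide by $1+2\varepsilon c/t$ and use $e_{t+1}\le\rho^2$. We obtain (13) for all $t$, with $\nu=2(\gamma-\varepsilon)c$ and some finite $B$. The two bounds derived from (13) give the claim, since $\varepsilon$ can be arbitrarily small. ∎

### A.4 Proof of Corollary 1

Since $\|K_G(y)\|\le\kappa$, we have $\mathbb E\|\hat g_t\|^2\le\kappa^2e_{t+1}$. This tends to zero by Theorems 2 and 3. ∎

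### A.5 Details for the counterexamples

In both examples the sweep is $\theta_{t+1}=(1-\alpha_tA_t)\theta_t-\alpha_tb_t$, with $\gamma<A_t\le\gamma+1$, $\mathbb E[A_t]=L$ and $|b_t|\le1$.

***Small learning rates.*** Since $\alpha_tA_t\le1$, we have $|\theta_{t+1}|\le(1-\gamma\alpha_t)|\theta_t|+\alpha_t$, and so $|\theta_t|\le1/\gamma$. The pair $(A_t,b_t)$ is independent of $\theta_t$. Hence $\mathbb E[\theta_t]=0$ for all $t$, and
$$e_{t+1}=\mathbb E[(1-\alpha_tA_t)^2]\,e_t+2s^2\alpha_t^2\ge(1-Lc/t)^2e_t+2s^2c^2/t^2.$$
As $Lc<1$, Bernoulli's inequality gives $1-Lc/t\ge(1-1/t)^{Lc}$. Therefore
$$t^{2Lc}e_{t+1}\ge(t-1)^{2Lc}e_t+2s^2c^2t^{2Lc-2},$$
and summing proves (9).

***Overlapping windows.*** Let $n=100$. The covariance of two window averages is $s^2/n^2$ times the expected number of observations they share. This gives $\mathbb E[b_t^2]=2s^2/n$ and, for $j=1,2$,
$$\mathbb E[b_jb_3]=s^2\Big(1-\frac{3-j}n\Big)\Big(\frac1n+\frac1{m_3}\Big)\ge0.98\,\frac{s^2}n.$$
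Fix $\rho$ and let $c\to0$. The projection is then inactive during the first three iterations, and $\theta_t=-c\sum_{j<t}b_j/j+O(c^2)$ for $t\le4$. Consequently
$$\frac{e_4-e_3}{\alpha_3^2}\longrightarrow\mathbb E[b_3^2]+6\,\mathbb E[b_1b_3]+3\,\mathbb E[b_2b_3]>\frac{10s^2}n.$$
Inequality (4) would bound this ratio by $2D$. But $2D\to8s^2/n$ when $c\to0$ and then $\rho\to0$. Hence (4) fails for small enough $\rho$ and $c$. ∎
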